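# SHARP BOUNDS FOR THE TAIL INDEX OF DISCRETIZED DIFFUSION SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sample variance of diffusion outputs is reliable only if the sampler's law has enough moments. We ask whether a sampler with the exact score inherits the moments of its target, uniformly in the time horizon. The exponential integrator does not: at every step size $h\le1$, it strictly lowers every finite positive tail index. More generally, let $\lambda$ be the stationary variance of a scheme run on a standard Gaussian target. In every dimension, a target with tail index $\alpha$ yields a sampler with tail index between $\alpha/\lambda$ and $\cosh^2(h/4)\,\alpha/\lambda$. Every value in this interval occurs, and regularly varying targets attain its left end. As a consequence, the exact-score exponential integrator can converge in Kullback–Leibler divergence while its variance diverges. It converges in $W_2$ along all vanishing steps and growing horizons if and only if the target has a moment of order above two. Rescaling its injected noise removes the loss of tail index.

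## 1 INTRODUCTION

Diffusion regression estimates a conditional variance from generated responses. Anonymous (2026) shows that small KL divergence does not control this variance, and obtains minimax rates for a clipped estimator. The counterexample there is a prescribed mixture, and the learned samplers in that paper do not reproduce its divergence. The paper's guarantee without clipping (its Corollary 2) assumes that the exponential integrator (ExpInt) has a bounded $q$th moment, as the target does. We ask whether this assumption holds in the most favorable case, when the score is exact.

Existing theory does not decide the question. KL guarantees need only a second moment of the target (Chen et al., 2023; Benton et al., 2024), but the accompanying Wasserstein guarantees truncate the output (Lee et al., 2023; Chen et al., 2023). Beyler & Bach (2025) and Zhou (2026) show that small $L^2$ score errors can make moments diverge. Zhou's construction perturbs the score superlinearly, in the manner of the Euler instability of Hutzenthaler et al. (2011), and his positive result assumes compact support. Work on heavy-tailed targets has studied score estimation (Yu & Yu, 2026) and the opposite failure, in which a Gaussian source makes the generated tails too light (Jaini et al., 2020; Fassina et al., 2026). Solver-dependent errors have been analyzed for Gaussian targets (Pierret & Galerne, 2025) and for the conditional variance under a fixed learned score (Song & Jeon, 2026). To our knowledge, none of this work determines how discretization changes the tail index.

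We determine this change for a family of schemes that includes ExpInt, variance-exploding Euler, and DDPM. A scheme that inflates the variance of a Gaussian by $\lambda$ divides the tail index of a regularly varying target by $\lambda$. For an arbitrary target, the same law holds up to a factor between $1$ and $\cosh^2(h/4)$, and this range is exact. No density or score regularity is assumed. We also prove a KL bound whose discretization term does not grow with the horizon. Together, these results show that ExpInt itself exhibits the gap between KL and variance, with no learning error.

The proofs use the Gibbs variational formula and Gaussian integration by parts. They also use an idea from sparse estimation: a posterior mean ignores a component of mass $\pi$ until the observation is about $\sqrt{2\log(1/\pi)}$ noise units large (Johnstone & Silverman, 2004).

## 2 DIFFUSION SAMPLERS AND THEIR TAIL INDEX

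### 2.1 OU Model

We fix the covariate and suppress it. Let $X\sim P_0$ be a response in $\mathbb R^d$. The Ornstein–Uhlenbeck (OU) marginals are

$$P_t=\operatorname{Law}(e^{-t/2}X+\beta_t\xi),\qquad \beta_t^2=1-e^{-t},$$

where $\xi\sim\mathcal N(0,I)$ is independent of $X$. The score of $P_t$ is $s^\star(t,\cdot)$.

### 2.2 Grids and Schemes

Let $\delta,h\in(0,1]$. An **$h$-grid** $\delta=t_0<\dots<t_N=T$ contains the point $1$, and its steps $h_k=t_k-t_{k-1}$ satisfy $h_k=h$ on $[1,T]$ and $h_k\le ht_{k-1}$ on $[\delta,1]$. The geometric–linear grid of Anonymous (2026, Lemma 1) is an $h$-grid with $h=2(T-1)/N$ once $T\ge1+2\log(1/\delta)$.

The sampler starts from $\widehat Y_N\sim\mathcal N(0,I)$ and uses independent standard Gaussians $\xi_k$:

$$\widehat Y_{k-1}=e^{h_k/2}\widehat Y_k+u(h_k)\,\widehat s(t_k,\widehat Y_k)+w(h_k)\,\xi_k.\tag{1}$$

Its output law is $Q=\operatorname{Law}(\widehat Y_0)$. For a step $h$, write $g=e^{h/2}$ and $a=g-u(h)$. A **scheme** is a pair of positive functions $u,w$ that satisfy, at every step size in $(0,1]$,

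$$g-g^{-1}\le u\le2(g-1),\qquad 1-a^2\le w^2\le g^2-1.\tag{2}$$

With the exact score of the target $\mathcal N(0,I)$, a step of (1) is the autoregression $y\mapsto ay+w\xi$. Its stationary variance is

$$\lambda=\frac{w^2}{1-a^2}\in[1,e^h].$$

| Scheme | $u$ | $w^2$ | $\lambda$ |
|---|---|---|---|
| ExpInt | $2(g-1)$ | $g^2-1$ | $(g+1)/(3-g)$ |
| Variance-exploding (VE) Euler, in OU coordinates | $g-g^{-1}$ | $g^2-1$ | $g^2$ |
| DDPM (Ho et al., 2020) | $g-g^{-1}$ | $1-g^{-2}$ | $1$ |
| ExpInt with rescaled noise | $2(g-1)$ | $(g-1)(3-g)$ | $1$ |

Our main interest is the exact score, but the tail results tolerate a bounded error.

**Assumption 1 (Bounded noise-prediction error).** *The function $\widehat s$ is measurable, and $\beta_t|\widehat s(t,y)-s^\star(t,y)|\le K$ for all $t,y$.*

This assumption is in force throughout. The exact score corresponds to $K=0$.

### 2.3 Tail Indices

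The score grows at most linearly, so $Q$ has all moments on any single grid. Removing the initialization error requires $T\to\infty$, and the relevant question is which moments remain bounded. For a fixed scheme, $h$, and $\delta$, define

$$\alpha=\sup\{q\ge0:\mathbb E|X|^q<\infty\},\qquad 
\widehat\alpha=\sup\Big\{p\ge0:\sup_{h\text{-grids}}\mathbb E|\widehat Y_0|^p<\infty\Big\}.$$

The law $P_\delta$ that the sampler approximates also has tail index $\alpha$.

## 3 KL ACCURACY AT EVERY HORIZON

The discretization term in Anonymous (2026, Proposition 1) is at least of order $hT$. It therefore gives no information when $T\to\infty$ at a fixed step. We first show that the sampler remains accurate in that regime.

**Proposition 1 (Horizon-uniform KL bound).** *Let $K=0$ and $\mathbb E|X|^2\le B$. There are $C=C(d,B)$ and a universal $\eta>0$ such that, for every scheme and every $h$-grid,*

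$$\mathrm{KL}(P_\delta\|Q)\le C\Big\{h\log\frac{e}{h\delta}+e^{-\eta T}\Big\}.$$

Proof in Appendix A.3.

Conforti et al. (2023) obtain a horizon-free discretization term for a different integrator, under finite Fisher information. Proposition 1 covers the schemes (2), including those that do not preserve the standard Gaussian.

## 4 MOMENT INHERITANCE AND ITS FAILURE

### 4.1 Sharp Bounds on the Tail Index

**Theorem 1 (Inherited moments).** *Suppose $\mathbb E|X|^q\le B$ and $0<p<q/\lambda_0$. For every scheme and step $h$ with $\lambda\le\lambda_0$, and every $h$-grid,*

$$(\mathbb E|\widehat Y_0|^p)^{1/p}\le C\sqrt{\log(e/\delta)},$$

*where $C$ depends only on $d,p,q,B,K,\lambda_0$.*

Proof in Appendix B.2.

The converse holds for each individual target.

**Theorem 2 (Lost moments).** *Fix a scheme, $h$, $\delta$, and any target with $0<\alpha<\infty$. If $p>\cosh^2(h/4)\,\alpha/\lambda$, then $\mathbb E|\widehat Y_0|^p\to\infty$ as $T\to\infty$, uniformly over $h$-grids. Hence*

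$$\boxed{\ \frac{\alpha}{\lambda}\ \le\ \widehat\alpha\ \le\ \cosh^2(h/4)\,\frac{\alpha}{\lambda}\ }\tag{3}$$

Proof in Appendix C.3.

For ExpInt,

$$\frac{\cosh^2(h/4)}{\lambda}=1-\frac{(g-1)(g+3)}{4g}<1.\tag{4}$$

Thus ExpInt lowers every finite positive tail index, and $\widehat\alpha=\alpha\{1-h/2+O(h^2)\}$. For VE Euler the ratio is $(g+1)^2/(4g^3)$, which is also below one. Schemes with $\lambda=1$ never lower the index.

**Theorem 3 (Sharpness).** *Fix a scheme, $h$, $\delta$, and $0<\alpha<\infty$.*

*(a) If $x\mapsto\mathbb P(|X|>x)$ is regularly varying with index $-\alpha$, then $\widehat\alpha=\alpha/\lambda$. Moreover, as $x\to\infty$,*

$$\mathbb P(|\widehat Y_0|>x)=x^{-\alpha/\lambda+o(1)}\quad\text{uniformly over $h$-grids with }T\ge2\log x,\tag{5}$$

*and for every $p>0$, as $T\to\infty$,*

$$T^{-1}\log\mathbb E|\widehat Y_0|^p\longrightarrow\tfrac12(p-\alpha/\lambda)_+.\tag{6}$$

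*(b) Every value in the interval (3) equals $\widehat\alpha$ for some target with tail index $\alpha$.*

Proof in Appendix C.3.

**Informal mechanism.** At a large time $t$, the score is close to $-y$ inside the radius $\sqrt{\alpha t}$. The sampler has variance about $\lambda$ there, so it reaches that radius with probability about $e^{-\alpha t/(2\lambda)}$. The exact score then attributes this fluctuation to a tail observation and carries it to an output of size about $e^{t/2}$. The factor $\cosh^2(h/4)$ arises when the best time to reach an isolated part of the tail falls between two grid points.

### 4.2 Consequences for Variance and Wasserstein Convergence

**Corollary 1 (Exact condition for Wasserstein convergence).** *Use ExpInt or VE Euler with the exact score. Fix $\delta$ and $p\ge2$, and suppose $\mathbb E|X|^p<\infty$. The following are equivalent.*

1. *$W_p(P_\delta,Q)\to0$ along every sequence of $h$-grids with $h\to0$ and $T\to\infty$.*
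2. *$\mathbb E|X|^q<\infty$ for some $q>p$.*

*Moreover, for every scalar target with finite variance and no higher moment, some such sequence has*

$$\mathrm{KL}(P_\delta\|Q)\to0\qquad\text{and}\qquad\operatorname{Var}(Q)\to\infty.$$

**Corollary 2 (Critical ExpInt step).** *For a scalar target as in Theorem 3(a) with $\alpha>2$, put*

$$h_c=2\log\frac{3\alpha-2}{\alpha+2}.$$

*If $h<h_c$, the variance of ExpInt is bounded uniformly in $T$. If $h_c<h\le1$, it equals $\exp\{(1-\alpha/(2\lambda))T+o(T)\}$.*

Proofs in Appendix C.4.

These results settle the status of the model-moment assumption in Anonymous (2026, Corollary 2) for the exact score. A target $q$th moment supplies a horizon-uniform sampler moment of every order below $q/\lambda$. In general it supplies none of order above $q/\lambda$, and in particular none of order $q$.

## 5 A WORKED EXAMPLE

Student's $t_3$ is one of the noise laws in Anonymous (2026). The table evaluates $\widehat\alpha=3/\lambda$ from Theorem 3. The entries are formula values, not simulations.

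| Step $h$ | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|
| ExpInt | 2.85 | 2.63 | 2.25 | 1.53 |
| VE Euler | 2.71 | 2.34 | 1.82 | 1.10 |
| DDPM or rescaled ExpInt | 3 | 3 | 3 | 3 |

The variance diverges with $T$ when $h>2\log(7/5)\approx0.67$ for ExpInt, and when $h>\log(3/2)\approx0.41$ for VE Euler. On the range of (5), the leading inflation factor $x^{\alpha-\alpha/\lambda}$ is at most $e^{\alpha hT/2}$. The effect therefore concerns coarse steps or long horizons. We do not claim that it explains that paper's experiments at $T=5$.

## 6 CONCLUSION

A solver's variance error on a Gaussian target determines which moments of a heavy-tailed target it preserves, up to a sharp grid-alignment factor. ExpInt loses moments even with the exact score, while its KL error remains small. Choosing $w^2=1-a^2$ prevents the loss of tail index at no extra cost.

The analysis assumes uniform steps at high noise and a uniformly bounded noise-prediction error. It does not decide the boundary moment $p=\widehat\alpha$, or whether the factor $\sqrt{\log(e/\delta)}$ in Theorem 1 is needed. Deterministic and higher-order solvers lie outside (2).

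## A POSTERIOR ESTIMATES AND THE KL BOUND

Fix $M_0$ with $\mathbb P(|X|\le M_0)\ge1/2$. When $\mathbb E|X|^q\le B$, take $M_0=(2B)^{1/q}$.

### A.1 The Posterior Potential

Put $\sigma_t^2=e^t-1$ and define

$$\Lambda_t(z)=\log\mathbb E\exp\Big(\frac{z\cdot X}{\sigma_t}-\frac{|X|^2}{2\sigma_t^2}\Big),\qquad \rho_t(z)=\sqrt{|z|^2-2\Lambda_t(z)}.$$

The posterior $\nu_{t,z}$ of $X$ given $X/\sigma_t+\xi=z$ has density

$$\frac{d\nu_{t,z}}{dP_0}(x)=\exp\big\{\tfrac12\rho_t(z)^2-\tfrac12|z-x/\sigma_t|^2\big\}.\tag{7}$$

The function $\Lambda_t$ is smooth and convex. Its gradient is the posterior mean of $X/\sigma_t$. Its Laplacian $V_t$ is the trace of the posterior covariance of $X/\sigma_t$. Tweedie's formula reads

$$s^\star(t,y)=\{\nabla\Lambda_t(z)-z\}/\beta_t,\qquad z=y/\beta_t.$$

The Gibbs variational formula, whose minimizer is $\nu_{t,z}$, gives

$$\begin{aligned}\rho_t(z)^2&=\min_\nu\big\{2\,\mathrm{KL}(\nu\|P_0)+\mathbb E_\nu|z-X/\sigma_t|^2\big\}\\&=2\,\mathrm{KL}(\nu_{t,z}\|P_0)+|\nabla\Lambda_t(z)-z|^2+V_t(z).\end{aligned}\tag{8}$$

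Restricting the expectation in $\Lambda_t$ to $|X|\le M_0$ shows that, for any fixed $C$ and all large $t$,

$$\Lambda_t(z)\ge-\log4\qquad\text{when }|z|\le C\sqrt t.\tag{9}$$

**Lemma 1 (Potential and posterior variance).** *The function $\rho_t$ is $1$-Lipschitz and satisfies $\rho_t(z)\le|z|+M_0/\sigma_t+2$. For $c>0$,*

$$\mathbb E\,V_t(z+c\xi)\le2d+\sqrt d\,\rho_t(z)/c.$$

*Proof.* By (8), $|\nabla\rho_t^2|=2|z-\nabla\Lambda_t|\le2\rho_t$, which gives the Lipschitz bound. For the growth bound, take $\nu=P_0(\cdot\mid|X|\le M_0)$ in (8). Hence $\nabla\Lambda_t$ and $V_t$ grow at most polynomially. With $z'=z+c\xi$, Gaussian integration by parts gives

$$\mathbb EV_t(z')=d+c^{-1}\mathbb E[\xi\cdot(\nabla\Lambda_t(z')-z')]\le d+c^{-1}\mathbb E[|\xi|(\rho_t(z)+c|\xi|)].\qquad\square$$

Define the relative score

$$r_t(y)=s^\star(t,y)+y=\beta_t^{-1}\nabla\Lambda_t(y/\beta_t)-y/\sigma_t^2.\tag{10}$$

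By (8) and Lemma 1, $|r_t(y)|\le C(1+|y|)$ for $t\ge1$, with $C$ depending only on $M_0$.

**Lemma 2 (Gaussian region).** *Let $\mathbb E|X|^q\le B$ and $0<\theta<q$. There are $\eta=\eta(q,\theta)>0$ and $t_*=t_*(q,\theta,B)\ge2$ such that $|r_t(y)|\le e^{-\eta t}$ whenever $t\ge t_*$ and $|y|^2\le\theta t$.*

*Proof.* Choose $\varepsilon>0$ with $q(1-\varepsilon)>\theta$, and put $z=y/\beta_t$. Split the posterior mean at $|X|=\sigma_t^{1-\varepsilon}$. Markov's inequality, (9), and the bound $\sup_{v\ge0}ve^{|z|v-v^2/2}\le(|z|+1)e^{|z|^2/2}$ give

$$|\nabla\Lambda_t(z)|\le\sigma_t^{-\varepsilon}+4B\sigma_t^{-q(1-\varepsilon)}(|z|+1)e^{|z|^2/2}.$$

Since $|z|^2\le\theta t+o(1)$ and $\sigma_t\sim e^{t/2}$, both terms decay exponentially. Now use (10). $\square$

### A.2 Two Forms of the Sampler

**Autoregressive form.** By (2), and since $h\le1$,

$$e^{-2h}\le2-g\le a\le g^{-1},\qquad u\le(g+1)(1-a)\le3(1-a).\tag{11}$$

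On $[1,T]$, the sampler satisfies

$$\widehat Y_{k-1}=a\widehat Y_k+u\{\widehat s(t_k,\widehat Y_k)+\widehat Y_k\}+w\xi_k.$$

We compare it with the chain $G_N=\widehat Y_N$, $G_{k-1}=aG_k+w\xi_k$. This chain has $G_k\sim\mathcal N(0,v_kI)$ with $1\le v_k\le\lambda$.

**Denoising form.** A subscript $k$ on $\sigma,\beta,\Lambda,\rho,V,\nu$ means time $t_k$. Set

$$Y_k=e^{t_k/2}\widehat Y_k,\qquad Z_k=Y_k/\sigma_k,\qquad \Delta_k=\nabla\Lambda_k(Z_k)-Z_k.$$

Then (1) becomes

$$Y_{k-1}=Y_k+b_k\sigma_k(\Delta_k+e_k)+\gamma_k\xi_k,\tag{12}$$

where $b_k=u(h_k)e^{-h_k/2}/\beta_k^2$, $\gamma_k=w(h_k)e^{t_{k-1}/2}$, and $e_k$ is a function of $Y_k$ with $|e_k|\le K$.

Put $\bar b_k=1-\sigma_{k-1}^2/\sigma_k^2=(1-e^{-h_k})/\beta_k^2$. Condition (2) and the grid condition give

$$\bar b_k\le b_k\le\min\{1,\bar b_k+\bar b_k^2\},\qquad \bar b_k\sigma_{k-1}^2\le\gamma_k^2\le\bar b_k\sigma_k^2,\tag{13}$$

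$$\bar b_k\le2h,\qquad\sigma_k\le2\sigma_{k-1},\qquad\sum_{j\le k}\bar b_j\le\log\frac{\sigma_k^2}{\sigma_0^2}\le t_k+\log\frac1\delta.\tag{14}$$

To verify $b_k\le1$, note that $t_k\ge2h_k$. With $x=e^{-h_k/2}>0.6$, this gives $b_k\le2(1-x)/(1-x^4)<1$. The other bounds follow by substitution.

Let $D_k=\sigma_k\nabla\Lambda_k(Z_k)$ and $F_k=-(1-b_k)\Delta_k+b_ke_k$, so that

$$Y_{k-1}-D_k=\sigma_kF_k+\gamma_k\xi_k.$$

Using $\nu_{k,Z_k}$ as a competitor in (8) at time $t_{k-1}$ yields, for every $y$,

$$\sigma_{k-1}^2\,\rho_{k-1}(y/\sigma_{k-1})^2\le2\sigma_{k-1}^2\mathrm{KL}(\nu_{k,Z_k}\|P_0)+|y-D_k|^2+\sigma_k^2V_k(Z_k).\tag{15}$$

### A.3 Proof of Proposition 1

Fix $n$ with $t_n\ge1$, and let $Q_n=\operatorname{Law}(\widehat Y_n)$. The universal constant $\eta>0$ may decrease from line to line.

**Times above $t_n$.** Take $X$ independent of $(G_k)$ and put $\widetilde Y_k=e^{-t_k/2}X+G_k$. Then

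$$\widetilde Y_{k-1}=a\widetilde Y_k+ue^{-t_k/2}X+w\xi_k.$$

Let $\widetilde Q_n$ be the law of $\widetilde Y_n$. Convexity of KL and the chain rule conditional on $X$ give

$$\kappa:=\mathrm{KL}(\widetilde Q_n\|Q_n)\le\frac{Be^{-T}}2+\frac{u^2}{2w^2}\sum_{k>n}\mathbb E|e^{-t_k/2}X-r_{t_k}(\widetilde Y_k)|^2.$$

On $\{|\widetilde Y_k|^2\le t_k\}$, apply Lemma 2 with $q=2$ and $\theta=1$. On the complement, use the linear growth of $r_{t_k}$ and

$$|\widetilde Y_k|^2\mathbf 1\{|\widetilde Y_k|^2>t_k\}\le4e^{-t_k}|X|^2+4|G_k|^2\mathbf 1\{|G_k|^2>t_k/4\}.$$

Linear growth also covers $t_k<t_*$. Each summand is therefore at most $Ce^{-\eta t_k}$. Since $u^2/w^2\le Ch$, we obtain $\kappa\le Ce^{-\eta t_n}$.

Comparing Gaussian kernels gives $P_{t_n}\le\Gamma\widetilde Q_n$ with $\Gamma=(v_n/\beta_n^2)^{d/2}$, and $\log\Gamma\le C(h+e^{-t_n})$. Under $\widetilde Q_n$, the negative part of $\log(d\widetilde Q_n/dQ_n)$ has mean at most $\mathrm{TV}(\widetilde Q_n,Q_n)\le\sqrt\kappa$. Its positive part thus has mean at most $\kappa+\sqrt\kappa$, and

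$$\mathrm{KL}(P_{t_n}\|Q_n)\le\log\Gamma+\Gamma(\kappa+\sqrt\kappa)\le C(h+e^{-\eta t_n}).\tag{16}$$

**Times below $t_n$.** This part follows the information-theoretic approach of Reeves & Pfister (2025). Let $Y_k^\circ=X+W_{\sigma_k^2}$ for an independent Brownian motion $W$. Put

$$\mathsf m_k=\mathbb E|X-\mathbb E[X\mid Y_k^\circ]|^2\le d\sigma_k^2.$$

The I–MMSE identity (Guo et al., 2005) states that, for square-integrable $X$, the derivative of $I(X;X+\sigma\xi)$ in $\sigma^{-2}$ is half the minimum mean-square error. That error is nondecreasing in $\sigma$, so

$$I_k:=I(X;Y^\circ_{k-1}\mid Y^\circ_k)\ge\frac{\bar b_k\,\mathsf m_{k-1}}{2\sigma_{k-1}^2}.$$

Given $(X,Y_k^\circ)$, the variable $Y_{k-1}^\circ$ is Gaussian with mean $Y_k^\circ+\bar b_k(X-Y_k^\circ)$ and covariance $\bar b_k\sigma_{k-1}^2I$. Put $x_k=\bar b_k\sigma_{k-1}^2/\gamma_k^2\in[1-\bar b_k,1]$. Subtracting entropy from cross-entropy, the expected KL from the true reverse kernel to the kernel (12) equals

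$$\frac d2(x_k-1-\log x_k)+\frac{(b_k-\bar b_k)^2\,\mathbb E|\mathbb E[X\mid Y_k^\circ]-Y_k^\circ|^2+\bar b_k^2\mathsf m_k}{2\gamma_k^2}-I_k.$$

The expectation in the numerator is at most $d\sigma_k^2$. By (13) and (14), the whole expression is at most

$$Ch\{d\bar b_k+(\mathsf m_k-\mathsf m_{k-1})/\sigma_k^2\}.$$

Summation by parts gives $\sum_{k\le n}(\mathsf m_k-\mathsf m_{k-1})/\sigma_k^2\le d+d\sum_{k\le n}\bar b_k$. The chain rule, (14), and (16) now yield

$$\mathrm{KL}(P_\delta\|Q)\le C\{e^{-\eta t_n}+h(t_n+\log(1/\delta))\}.$$

Take $t_n$ to be the smallest grid time at least $\min\{T,1+\eta^{-1}\log(1/h)\}$. $\square$

## B PROOF OF THE MOMENT BOUND

### B.1 Displacement from an Arbitrary State

**Lemma 3 (Remaining displacement).** *For $p>0$, there is $C=C(p,d,K)$ such that*

$$\mathbb E\big[|Y_0-Y_k|^p\mid Y_k\big]^{1/p}\le C\sqrt{t_k+\log(e/\delta)}\;\sigma_k\{1+\rho_k(Z_k)\}.$$

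*Proof.* It suffices to treat $p\ge2$. Condition on $Y_k$ and put $R_j=\sigma_j\rho_j(Z_j)$. Convexity gives $|F_j|^2\le(1-b_j)|\Delta_j|^2+b_jK^2$. Hence (8) and (15) imply

$$R_{j-1}^2\le R_j^2-b_j\sigma_j^2|\Delta_j|^2+b_j\sigma_j^2K^2+2\gamma_j\sigma_jF_j\cdot\xi_j+\gamma_j^2|\xi_j|^2.$$

Define

$$A=\sum_{j\le k}b_j\sigma_j^2(|\Delta_j|^2+K^2),\qquad\mathcal M=2\sum_{j\le k}\gamma_j\sigma_jF_j\cdot\xi_j.$$

By (13), $\sum_{j\le k}b_j\sigma_j^2\le2\sigma_k^2$ and $\sum_{j\le k}\gamma_j^2\le\sigma_k^2$. Summing over $j$ and using $R_0^2\ge0$ gives

$$\tfrac12A\le R_k^2+4K^2\sigma_k^2+(\mathcal M-\tfrac12A)+\sum_{j\le k}\gamma_j^2|\xi_j|^2.\tag{17}$$

In sampling order, $\mathcal M$ has conditionally centered Gaussian increments. Their conditional variances sum to at most $4\sigma_k^2A$, because $\gamma_j^2\le b_j\sigma_k^2$. The exponential martingale therefore gives

$$\mathbb E\exp\{(\mathcal M-A/2)/(4\sigma_k^2)\}\le1.$$

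Thus $(\mathcal M-A/2)_+$ has $L^{p/2}$ norm at most $C\sigma_k^2$. So does the last term of (17), by Minkowski's inequality. It follows that $\|\sqrt A\|_{L^p}\le C(R_k+\sigma_k)$. Finally, (12) and Cauchy–Schwarz give

$$|Y_0-Y_k|\le\Big(2A\sum_{j\le k}b_j\Big)^{1/2}+\Big|\sum_{j\le k}\gamma_j\xi_j\Big|.$$

Apply $b_j\le2\bar b_j$ and (14). $\square$

### B.2 Exit from the Gaussian Region

**Lemma 4 (Exit bound).** *Suppose $\lambda\le\lambda_0$. Suppose also that, for some $\theta>0$ and $t_*\ge2$,*

$$|r_t(y)|\le K_1\quad\text{at all grid times }t\ge t_*\text{ and all }|y|^2\le\theta t.\tag{18}$$

*Then, for $p>0$ and $\lambda_2>\lambda_0$,*

$$\mathbb E|\widehat Y_0|^p\le C\{\log(e/\delta)\}^{p/2}\sum_{1\le n\le T}n^{p/2}e^{(p-\theta/\lambda_2)n/2}.\tag{19}$$

*Moreover, $\mathbb P(|Z_k|\le C)\ge1/2$ whenever $t_k\ge C$. The constant depends only on $d,p,K,M_0,K_1,t_*,\theta,\lambda_0,\lambda_2$.*

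*Proof.* Let $\tau$ be the largest $k$ with $t_k<t_*$ or $|\widehat Y_k|^2>\theta t_k$. This is a stopping time in sampling order, and $t_\tau\ge1$. Before it, $|\widehat s(t_k,\widehat Y_k)+\widehat Y_k|\le K_1+2K$. By (11),

$$|\widehat Y_k-G_k|\le K_2:=3(K_1+2K)\qquad\text{for }k\ge\tau.\tag{20}$$

Put $S_n=\max\{|G_k|:n\le t_k<n+1\}$ and fix $\lambda_1\in(\lambda_0,\lambda_2)$. We claim that

$$\mathbb E\exp\{S_n^2/(2\lambda_1)\}\le C.\tag{21}$$

Choose $\varepsilon>0$ with $e^{4\varepsilon}\lambda_0<\lambda_1$, and split $[n,n+1)$ into $\lceil1/\varepsilon\rceil$ intervals of length at most $\varepsilon$. In an interval with largest index $k_1$, the process $H_k=a^{-(k_1-k)}G_k$ is a Gaussian martingale in sampling order, and $|H_k|\ge|G_k|$. By (11), its final covariance is at most $e^{4\varepsilon}\lambda_0I$. Apply Doob's $L^2$ inequality to the submartingale $\exp\{|H_k|^2/(4\lambda_1)\}$ and sum over the intervals. This proves (21).

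If $n\ge t_*$ and $t_\tau\in[n,n+1)$, then (20) forces $S_n\ge\sqrt{\theta n}-K_2$. Hence (21) gives, for all $n\ge1$ after enlarging $C$,

$$\mathbb E\big[(1+|\widehat Y_\tau|)^p;\ n\le t_\tau<n+1\big]\le Ce^{-\theta n/(2\lambda_2)}.\tag{22}$$

By the Markov property and Lemmas 1 and 3, the conditional $p$th moment of $Y_0$ given the path up to $\tau$ is at most

$$C\{t_\tau\log(e/\delta)\}^{p/2}e^{pt_\tau/2}(1+|\widehat Y_\tau|)^p.$$

Since $|\widehat Y_0|\le|Y_0|$, summing (22) proves (19). Also, (22) shows that $\mathbb P(t_\tau\ge t)\to0$ as $t\to\infty$, uniformly in the grid. The last assertion then follows from (20). $\square$

**Proof of Theorem 1.** Choose $\theta<q$ and $\lambda_2>\lambda_0$ with $p<\theta/\lambda_2$. Lemma 2 supplies (18), and the series in (19) converges. $\square$

## C PROOFS OF MOMENT LOSS AND SHARPNESS

Fix the scheme, $h$, $\delta$, and a target with $0<\alpha<\infty$. Let $t\to\infty$ in $1+h\mathbb N$, and write

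$$\sigma=\sigma_t,\qquad\ell=\sqrt{\alpha t}.$$

Constants may depend on the fixed objects. All estimates are uniform over the $h$-grids that contain the times involved. Markov's inequality for each $q<\alpha$ gives

$$\log\frac1{\mathbb P(|X|>\sigma)}\ge(1-o(1))\frac{\ell^2}2.\tag{23}$$

### C.1 A Captured Trajectory Does Not Return

**Lemma 5 (No return).** *Fix $m\in\mathbb N$ and $c_0>0$. Suppose $t\le t_n\le t+mh$ and $Z_n=z$, where*

$$|z|^2\le\tfrac{16}{15}\ell^2,\qquad\rho_n(z)\le|z|-c_0\ell,\qquad V_n(z)\le\ell^{3/2}.$$

*Then $|Y_0|\ge\sigma\ell/4$ with conditional probability $1-o(1)$, uniformly in $n$ and $z$.*

*Proof.* Let $J=\lceil4h^{-1}\log t\rceil$, so that $\sigma_{n-J}\le t^{-2}\sigma_n$. We control the next $J$ steps and then apply Lemma 3. During these steps, all times exceed $t-O(\log t)$. Hence $c_k:=\gamma_k/\sigma_{k-1}\to w>0$ and $b_k\to u/g\le2(1-g^{-1})$. In particular,

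$$b_k\sigma_k\le(2+o(1))(\sigma_k-\sigma_{k-1}).\tag{24}$$

*Step 1: the potential barely increases.* Write $Z_{k-1}=\mu_k+c_k\xi_k$, where $\mu_k$ is the conditional mean. By (13) and (14), $\sigma_k|F_k|/\sigma_{k-1}\le|\Delta_k|+2K$. Then (8), (15), and the triangle inequality give

$$\rho_{k-1}(\mu_k)\le\rho_k(Z_k)+2K+2\sqrt{V_k(Z_k)}.$$

Suppose $\rho_k(Z_k)\le2\ell$ and $V_k(Z_k)\le\ell^{3/2}$. By Lemma 1 and Markov's inequality, outside an event of conditional probability $O(\ell^{-1/2})$,

$$|\xi_k|\le\sqrt\ell,\qquad V_{k-1}(Z_{k-1})\le\ell^{3/2},\qquad\rho_{k-1}(Z_{k-1})\le\rho_k(Z_k)+C\ell^{3/4}.$$

We have $J\ell^{-1/2}=o(1)$ and $J\ell^{3/4}=o(\ell)$. By induction, with probability $1-o(1)$, all $J$ noises have norm at most $\sqrt\ell$ and

$$\rho_k(Z_k)\le|z|-c_0\ell/2\qquad(n-J\le k\le n).\tag{25}$$

*Step 2: the trajectory stays away from the origin.* On this event, we prove by downward induction that

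$$|Y_k|\ge|z|\big(\tfrac13\sigma_n+\tfrac23\sigma_k\big)\qquad(n-J\le k\le n).\tag{26}$$

Equality holds at $k=n$. Assume (26) at $k$. Since $|z|\ge c_0\ell$, we have $|Z_k|\ge|z|$ and $|Y_k|\ge c_0\sigma\ell/3$. Every $|x|\le\sigma$ therefore satisfies

$$|Z_k-x/\sigma_k|\ge|Z_k|\{1-3/(c_0\ell)\}\ge|z|-O(1).$$

By (7) and (25), the posterior $\nu=\nu_{k,Z_k}$ gives mass $o(1)$ to $\{|x|\le\sigma\}$. Data processing for this event and (23) yield

$$2\,\mathrm{KL}(\nu\|P_0)\ge2\nu(|x|>\sigma)\log\frac1{\mathbb P(|X|>\sigma)}-2\log2\ge(1-o(1))\ell^2.$$

Substituting into (8) gives, for large $t$,

$$|\Delta_k|^2\le(|z|-c_0\ell/2)^2-(1-o(1))\ell^2\le|z|^2-\ell^2\le|z|^2/16.$$

In particular, $|z|\ge\ell$. By (12), (24), and $|\xi_k|\le\sqrt\ell$,

$$|Y_{k-1}-Y_k|\le(\tfrac12+o(1))|z|(\sigma_k-\sigma_{k-1})\le\tfrac23|z|(\sigma_k-\sigma_{k-1}).$$

This proves (26) at $k-1$.

*Step 3: the remaining motion is small.* By (26), $|Y_{n-J}|\ge\sigma_n\ell/3$. Lemma 3 and (25) bound the conditional mean of $|Y_0-Y_{n-J}|$ by $C\sqrt t\,\sigma_{n-J}\ell=o(\sigma_n\ell)$. Markov's inequality and $\sigma_n\ge\sigma$ finish the proof. $\square$

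### C.2 The Probability of Capture

**Proposition 2 (Tail lower bound).** *Let $0\le\omega\le h/4$. Suppose that, along a sequence of grid times $t\to\infty$, there are points $x_t$ with*

$$|x_t|=\sigma\ell e^{\omega_t},\qquad\limsup|\omega_t|\le\omega,\qquad\mathbb P(|X-x_t|\le\sigma)\ge e^{-(1+o(1))\ell^2/2}.\tag{27}$$

*For every $\zeta>0$ there is $m$ such that, for all large $t$ in the sequence and all $h$-grids with $T\ge t+mh$,*

$$\mathbb P(|Y_0|\ge\sigma\ell/4)\ge\exp\Big\{-\Big(\frac{\cosh^2\omega}\lambda+\zeta\Big)\frac{\ell^2}2\Big\}.$$

*Proof.* Fix a large $m$, and then a small $\varepsilon>0$. Level $j$ means time $t+jh$. Define a path and surrounding closed balls by

$$z_j=a^j\ell\cosh(\omega_t)\frac{x_t}{|x_t|},\qquad B_j=B(z_j,2\varepsilon\ell),\qquad0\le j<m.$$

Call level $j$ *active* if $\Lambda_{t+jh}\ge\varepsilon^2\ell^2$ somewhere on $B_j$. We steer the sampler along the path until it meets an active level.

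*Level $0$ is active.* Take $z$ in the direction of $x_t$ with $|z|=|z_0|+\varepsilon\ell$. Restrict the expectation defining $\Lambda_t$ to $B(x_t,\sigma)$. By (27),

$$\Lambda_t(z)\ge-\tfrac12\ell^2+|z|\ell e^{\omega_t}-\tfrac12\ell^2e^{2\omega_t}-o(\ell^2)=(\varepsilon e^{\omega_t}-o(1))\ell^2\ge\varepsilon^2\ell^2.$$

Let $j_*$ be the largest active level, and let $z_*\in B_{j_*}$ witness its activity.

*Landing near $z_*$ suffices.* Since $\cosh^2(1/4)<16/15$, for small $\varepsilon$ and large $t$ every $z\in B(z_*,1)$ has $|z|^2\le16\ell^2/15$. At level $j_*$, we have $|z_*|^2-\rho(z_*)^2\ge2\varepsilon^2\ell^2$. The Lipschitz property then gives $\rho(z)\le|z|-\varepsilon^2\ell/2$ on $B(z_*,1)$. By Lemma 1 with $c=1$ and Markov's inequality, the subset of this ball where $V>\ell^{3/2}$ has volume $O(\ell^{-1/2})$. Lemma 5 therefore applies on a set $S\subset B(z_*,1)$ with at least half the ball's volume.

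*Earlier levels have small drift.* For $j_*<j<m$, inactivity and (9) give $-\log4\le\Lambda_{t+jh}<\varepsilon^2\ell^2$ on $B_j$. Applying convexity along a segment of length $\varepsilon\ell$ in the gradient direction yields

$$|\nabla\Lambda_{t+jh}|\le2\varepsilon\ell\qquad\text{on }B(z_j,1).\tag{28}$$

*Cost of the path.* By Lemmas 2 and 4, $|Z|\le C$ at level $m$ with probability at least $1/2$. On that event, $|\nabla\Lambda(Z)|=O(1)$ by (8) and Lemma 1. We require $Z\in B(z_j,1)$ at each level $j_*<j<m$, and $Z\in S$ at level $j_*$. At these levels, (12) reads

$$Z_{k-1}=(a+o(1))Z_k+(u+o(1))\{\nabla\Lambda_k(Z_k)+e_k\}+(w+o(1))\xi_k.$$

In the first transition, every point of the required set is within $a^{m-1}|z_0|+C\varepsilon\ell$ of the conditional mean. In a later transition to level $j$, that distance is at most $(1-a^2)a^j|z_0|+C\varepsilon\ell$. This follows from (28) and the identity $z_j-az_{j+1}=(1-a^2)z_j$.

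The required sets have volumes bounded below. Multiplying the Gaussian density bounds, the whole event has probability at least

$$\exp\Big\{-\frac{|z_0|^2}{2w^2}\Big[a^{2m-2}+(1-a^2)^2\sum_{j\ge0}a^{2j}\Big]-C_m\varepsilon\ell^2-o(\ell^2)\Big\}.$$

The bracket divided by $w^2$ equals $a^{2m-2}/w^2+1/\lambda$, and $|z_0|\le(\cosh\omega+o(1))\ell$. Take $m$ large and then $\varepsilon$ small, and apply Lemma 5. $\square$

### C.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** There is a sequence of dyadic radii $R\to\infty$ with

$$\mathbb P(R\le|X|<2R)\ge R^{-\alpha-o(1)},$$

since otherwise a moment of order above $\alpha$ would be finite. Cover this shell by $O((\log R)^d)$ balls of radius $R/\log R$ centered in it. One of them, with center $x$, has mass at least $R^{-\alpha-o(1)}$.

Consecutive grid values of $\log(\sigma_t\sqrt{\alpha t})$ differ by $h/2+o(1)$. Choose the grid time $t$ whose value is nearest to $\log|x|$. Then $|\omega_t|\le h/4+o(1)$, $t\sim2\log R$, and $\sigma_t\asymp R/\sqrt{\log R}$. Thus (27) holds with $\omega=h/4$.

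Since $\widehat Y_0=e^{-\delta/2}Y_0$, Proposition 2 gives, for every $T\ge t+mh$,

$$\mathbb E|\widehat Y_0|^p\ge c\exp\big\{\big(p-\alpha\cosh^2(h/4)/\lambda-\alpha\zeta\big)t/2\big\}.$$

For small $\zeta$, the right side diverges along the sequence. This proves the divergence and the upper bound in (3). The lower bound is Theorem 1. $\square$

**Proof of Theorem 3(a).** Fix $\omega\in(0,h/4]$. By regular variation, the shell $\sigma\ell<|x|\le e^\omega\sigma\ell$ has mass $e^{-(1+o(1))\ell^2/2}$. It is covered by $O(\ell^d)$ balls of radius $\sigma$ centered in it. Hence (27) holds along all large grid times.

Given a large $x$, take the smallest grid time with $e^{-\delta/2}\sigma\ell/4>x$. Then $t=2\log x-\log\log x+O(1)$. For each fixed $m$, the condition $T\ge2\log x$ therefore implies $T\ge t+mh$ once $x$ is large. Proposition 2, with $\omega$ and $\zeta$ arbitrarily small, gives the lower bound in (5). Theorem 1 and Markov's inequality give the upper bound.

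The upper bound in (6) follows from Lemma 2 and (19) as $\theta\uparrow\alpha$ and $\lambda_2\downarrow\lambda$. For the lower bound, use (5) at $x=e^{T/2}$ if $p>\alpha/\lambda$, and at a fixed large $x$ otherwise. Together with Theorem 1, this gives $\widehat\alpha=\alpha/\lambda$. $\square$

**Proof of Theorem 3(b).** Fix $\omega\in[0,h/4]$, and put $s_i=1+ih$ and $\ell_i=\sqrt{\alpha s_i}$. Along a fixed ray, place mass $e^{-\ell_i^2/2}$ at distance $\ell_ie^{s_i/2+\omega}$ for each $i\ge i_0$. Choose $i_0$ so that these masses sum to at most $1/2$, and put the remaining mass at the origin. This target has tail index $\alpha$ and satisfies (27). As in the proof of Theorem 2, Proposition 2 gives $\widehat\alpha\le\alpha\cosh^2(\omega)/\lambda$.

For the reverse inequality, we verify (18) for every $\theta<\alpha\cosh^2\omega$. At time $t=s_j$, the distance of atom $i$ in units of $\sigma_t$ is

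$$d_i=\ell_ie^{\omega_i},\qquad\omega_i=\omega+(i-j)h/2-\log\beta_t.$$

Since $\omega\le h/4$, we have $|\omega_i|\ge\omega-o(1)$ uniformly in $i$. The atom at the origin gives $e^{\Lambda_t}\ge1/2$. Also, $(\ell_i^2+d_i^2)/2=d_i\ell_i\cosh\omega_i$. Therefore

$$|\nabla\Lambda_t(z)|\le1+2\sum_{i:\,d_i>1}d_i\exp\{-d_i(\ell_i\cosh\omega_i-|z|)\}.$$

If $d_i>1$, then $s_i\ge t-O(\log t)$, so $\ell_i\ge(1-o(1))\sqrt{\alpha t}$. For $|z|\le\sqrt{\theta t}/\beta_t$ and large $t$, it follows that $\ell_i\cosh\omega_i-|z|\ge1$. The sum is then at most $\sum_{d_i>1}d_ie^{-d_i}$, which is bounded because $d_{i+1}\ge gd_i$.

By (10), condition (18) holds. Lemma 4 gives $\widehat\alpha\ge\theta/\lambda$, and hence $\widehat\alpha=\alpha\cosh^2(\omega)/\lambda$. Varying $\omega$ covers the interval (3). $\square$

### C.4 Proofs of the Corollaries

If a scalar $Y$ satisfies $\mathbb P(|Y|\le M_1)\ge1/2$ and $Y'$ is an independent copy, then

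$$\tfrac14\mathbb E(|Y|-M_1)_+^2\le\tfrac12\mathbb E(Y-Y')^2=\operatorname{Var}(Y)\le\mathbb EY^2.\tag{29}$$

**Proof of Corollary 1.** Along every sequence in statement 1, Proposition 1 gives convergence in KL, and hence weak convergence.

If $\mathbb E|X|^q<\infty$ for some $q>p$, choose $p'\in(p,q)$. Since $\lambda\le e^h\to1$, Theorem 1 eventually bounds the $p'$th moments of $Q$. The $p$th powers are then uniformly integrable, which together with weak convergence gives $W_p$ convergence.

Otherwise $\alpha=p$. Both schemes have $\cosh^2(h/4)/\lambda<1$. For $h=1/n$, Theorem 2 provides an $h$-grid with $T\ge n$ and $\mathbb E|\widehat Y_0|^p\ge n$. Along these grids, $W_p(P_\delta,Q)\to\infty$. When $p=2$ and $d=1$, weak convergence supplies a common $M_1$ in (29), so the variance diverges. $\square$

**Proof of Corollary 2.** For ExpInt, $\alpha/\lambda>2$ is equivalent to $g<(3\alpha-2)/(\alpha+2)$, that is, to $h<h_c$. In this case Theorem 1 bounds the second moment. If $h>h_c$, (6) gives the growth rate of the second moment. Theorem 1 with a small $p$ supplies a common $M_1$, and (29) transfers that rate to the variance. $\square$
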